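# A Variance-Sensitive Analysis for Thompson Sampling with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rate-distortion bound of Dong and Van Roy [6], the information needed to approximate the true model multiplies the horizon. We show that, for locally linear problems, Thompson sampling pays for this information only additively. Under any prior, the leading term of its Bayesian regret is $O(d\sqrt{\bar vT})$, where $\bar v=\mathbb E[R^*(1-R^*)]$ and $R^*\in[0,1]$ is the optimal mean reward. This term has no logarithmic factor and is optimal up to a constant. The result covers linear, generalized linear and logistic bandits. For the logistic bandit, it strengthens a bound that Dong and Van Roy derived from a conjecture, and it does not need the conjecture.

## 1 Introduction

Russo and Van Roy [16] bounded the Bayesian regret of Thompson sampling through its information ratio and the entropy of the optimal action. Dong and Van Roy [6] replaced the entropy by a rate, obtaining $\sqrt{\bar\Gamma I(\theta^*;\psi)T}+\epsilon T$, where $\psi$ describes the true model $\theta^*$ up to distortion $\epsilon$. For $d$-dimensional linear bandits this gives $O(d\sqrt{T\log T})$.

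Two losses are built into this bound. The distortion must shrink with $T$, so the rate grows and multiplies the leading term. The bound also ignores how predictable the optimal reward is. We remove both losses for problems that are approximately linear at small scales. Our bound is $O(d\sqrt{\bar vT})$ plus a term that is linear in the rate and in $\epsilon T$.

For linear bandits, $O(d\sqrt T)$ regret has been obtained for a two-step variant of Thompson sampling [8], for phased elimination [18], and for staged Gaussian sampling [7]. Those bounds do not shrink with $\bar v$. Bounds that scale with the variance or loss of the optimal action are known for optimistic algorithms [1, 2], for a version of Thompson sampling with a warm-up [13], and for Thompson sampling with finitely many base arms [4]. Their leading terms carry logarithms. We obtain $O(d\sqrt{\bar vT}+d^2\log^2T)$ for unmodified Thompson sampling. For generalized linear bandits, our leading constant does not depend on the link.

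For logistic bandits with slope $\beta$ and margin $\delta$, the bound in [6] assumes a conjecture about the information ratio. Dong, Ma and Van Roy [5] state a bound of order $\delta^{-1}\sqrt{d\max\{d,\eta\}T\log T}$, where $\eta$ is their fragility dimension. Gouverneur et al. [9] identify a gap in its derivation and obtain $O(d\sqrt{T\log(\beta T)})$ when the parameters are unit vectors contained in the action set. We prove
$$O\Big(d\sqrt{\bar vT}+\min\{\eta,e^\beta\}\,d^2\log^2((2+\beta)T)\Big)$$
for all action sets, with no margin assumption. Thus fragility also enters only additively. Under the margin assumption of [6], the leading term decays exponentially in $\beta$, and the remainder is polylogarithmic in $T$ uniformly over $\beta$.

## 2 Problem Formulation

We use the model of [6]. The action set $\mathcal A$ and the parameter set $\Theta$ are finite, and $\theta^*$ is drawn from an arbitrary prior on $\Theta$. In period $t$ the agent chooses $A_t$ and observes $Y_t$. Given $\theta^*$, the past and the agent's randomization, the law of $Y_t$ depends only on $(A_t,\theta^*)$. The reward $R_t=R(Y_t)$ lies in $[0,1]$ and has conditional mean $\mu(A_t,\theta^*)$.

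Fix a maximizer $\alpha(\theta)$ of $\mu(\cdot,\theta)$, and put
$$\mu^*(\theta)=\mu(\alpha(\theta),\theta),\qquad V(p)=p(1-p),\qquad v(\theta)=V(\mu^*(\theta)),\qquad \bar v=\mathbb E\,v(\theta^*).$$
A reward with mean $p$ has variance at most $V(p)$, with equality for binary rewards. Note that $V$ is 1-Lipschitz. With $R^*=\mu^*(\theta^*)$, define
$$\mathrm{BayesRegret}(T;\pi)=\mathbb E\sum_{t=1}^T(R^*-R_t).$$
Throughout, $T\ge2$, and $C$ denotes a universal constant that may change between occurrences.

## 3 Thompson Sampling and the Rate-Distortion Bound

Let $\mathcal H_t=(\theta_1,Y_1,\dots,\theta_t,Y_t)$, and let $P_t$ and $\mathbb E_t$ be the posterior and the conditional expectation given $\mathcal H_t$. Thompson sampling draws $\theta_t\sim P_{t-1}$ and plays $A_t=\alpha(\theta_t)$. Given $\mathcal H_{t-1}$, the parameters $\theta_t$ and $\theta^*$ are independent and identically distributed. Hence
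$$\mathrm{BayesRegret}(T;\pi^{\rm TS})=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=q_t-p_t,\quad q_t=\mu^*(\theta_t),\quad p_t=\mu(A_t,\theta^*).$$
We recall the earlier bound for comparison only.

**Proposition 1** ([6, Theorem 1]). *Partition $\Theta$ into $K$ cells such that $\mu^*(\theta')-\mu(\alpha(\theta),\theta')\le\epsilon$ within each cell, and let $\psi$ index the cell of $\theta^*$. If $\bar\Gamma$ bounds the information ratio of the one-step compressed Thompson sampling defined there, then*
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\le\sqrt{\bar\Gamma I(\theta^*;\psi)T}+\epsilon T\le\sqrt{\bar\Gamma T\log K}+\epsilon T.$$

To keep track of variances, we measure information by the squared Hellinger distance $h^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$. For any positive $u\ge V(q)$,
$$|p-q|\le\sqrt{8u}\,h+2h^2,\qquad\text{and so}\qquad h^2\ge\min\Big\{\frac{|p-q|^2}{32u},\frac{|p-q|}4\Big\}.\tag{1}$$
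To see this, write $q=\sin^2\chi$ and $p=\sin^2(\chi+\gamma)$, with both angles in $[0,\pi/2]$. Then $p-q=\sin\gamma\sin(2\chi+\gamma)$, while $\sin2\chi=2\sqrt{V(q)}$ and $\sin^2\gamma\le2(1-\cos\gamma)=2h^2$. We also have
$$h^2(p,q)=h^2(1-p,1-q)\ge\tfrac12(\sqrt p-\sqrt q)^2.\tag{2}$$
Finally, if two densities $f,g$ give the reward means $p,q$, then Cauchy–Schwarz yields
$$\int\sqrt{fg}=\int R\sqrt{fg}+\int(1-R)\sqrt{fg}\le1-h^2(p,q).\tag{3}$$

## 4 A Local Analysis of Thompson Sampling

The argument has three parts.

i. On a set of models where the problem is nearly linear, we bound regret without any rate term. The main step is to reweight the prior by $v$.

ii. A partition of $\Theta$ supplies confidence sets, which identify such sets of models.

iii. The remaining periods have large uncertainty relative to their variance. Their total cost is linear in the rate.

Define
$$N(\theta)=\{\theta':|\mu(\alpha(\theta),\theta')-\mu^*(\theta)|\le\omega v(\theta)\}.$$
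These are the models that nearly agree with $\theta$ about its optimal action.

**Assumption 1.** *There are $\omega\in(0,1]$, $\lambda\ge1$ and maps $x,z:\Theta\to\mathbb R^d$ such that, for all $\theta$ and all $\theta',\theta''\in N(\theta)$,*
$$\mu(\alpha(\theta),\theta')-\mu(\alpha(\theta),\theta'')=\tau\,x(\theta)^\top\big(z(\theta')-z(\theta'')\big)\quad\text{for some }\tau\in[1,\lambda].\tag{4}$$

Call $G\subseteq\Theta$ *flat* if $G\subseteq N(\theta)$ for every $\theta\in G$. The next result does not require $\theta^*\in G$.

**Proposition 2.** *Under Assumption 1, for any prior, any flat $G$ and any $n\le T$,*
$$\mathbb E\sum_{t=1}^n\mathbf 1\{\theta_t\in G\}\Delta_t\le8\lambda d\sqrt{n(\bar v+1/T)}+C\log T.$$

Now fix $\epsilon>0$ and a partition $\{\Theta_k\}_{k=1}^K$ such that
$$|\mu(a,\theta)-\mu(a,\theta')|\le\epsilon\qquad\text{for all }a\in\mathcal A,\ k\le K,\ \theta,\theta'\in\Theta_k.\tag{5}$$
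Put $L=3\log(2KT)+6\epsilon T$.

**Proposition 3.** *There are $\mathcal H_t$-measurable sets $\Theta=\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$ and an event $\mathcal E$ of probability at least $1-1/T$ on which $\theta^*\in\mathcal C_T$ and*
$$\sum_{s\le t}h^2(\mu(A_s,\theta),p_s)\le L\qquad\text{for all }t\le T,\ \theta\in\mathcal C_t.\tag{6}$$

To count uncertain periods, we use a scale-free variant of the eluder dimension [14]. Let $D$ be the largest $m$ for which there are actions $a_1,\dots,a_m$ and models $\theta^0,\dots,\theta^m$ such that $e_i(\theta)=|\mu(a_i,\theta)-\mu(a_i,\theta^0)|$ satisfies
$$e_j(\theta^j)\ge\frac1T,\qquad\sum_{i<j}\frac{e_i(\theta^j)^2}{e_i(\theta^i)^2}<1\qquad(j=1,\dots,m).\tag{7}$$
The following lemma is a weighted form of the counting argument in [14].

**Lemma 1.** *Let $\nu_j\in[0,1]$ and $g_{ij}\ge0$ be finite families with $\sum_{i<j}\nu_i\min\{1,g_{ij}\}\le\Lambda$ for all $j$. Call an index set $I$ sparse if $\sum_{i\in I,\,i<j}g_{ij}<1$ for all $j\in I$. If sparse sets have at most $m$ elements, then $\sum_j\nu_j\le(\Lambda+1)m$.*

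**Proof.** We choose sets $U_j\subseteq[0,\Lambda+1]$ of measure $\nu_j$ in order. The function $\sum_{i<j}\min\{1,g_{ij}\}\mathbf 1_{U_i}$ has integral at most $\Lambda$. It is therefore below 1 on a set of measure at least 1, and we choose $U_j$ inside that set. For every point $u$, the set $\{j:u\in U_j\}$ is sparse. Integrating its size over $u$ proves the claim. ∎

**Theorem 1.** *Under Assumption 1, for any prior and any partition satisfying (5),*
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\le28\lambda d\sqrt{\bar vT+1}+C\omega^{-2}(D+\log T)\big(\log(KT)+\epsilon T\big).$$

**Proof.** Let $b_t(a)$ be the diameter of $\{\mu(a,\theta):\theta\in\mathcal C_t\}$, taken to be zero if $\mathcal C_t$ is empty. Define
$$\mathcal T=\{t\le T:\theta_t\in\mathcal C_{t-1},\ b_{t-1}(A_t)>\omega v(\theta_t)\},\qquad c_t=v(\theta_t)+\max\{\Delta_t,0\}.$$
We first show that
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\le28\lambda d\sqrt{\bar vT+1}+2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\in\mathcal T}c_t\Big]+C\log^2T.\tag{8}$$

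Period 1 costs at most 1. Divide the others into blocks $n<t\le\min\{2n,T\}$, for powers of two $n=1,2,4,\ldots$ below $T$. The set
$$G_n=\{\theta\in\mathcal C_n:b_n(\alpha(\theta))\le\omega v(\theta)\}$$
is flat. Given $\mathcal H_n$, the agent runs Thompson sampling with prior $P_n$, so Proposition 2 applies to the block. Jensen's inequality and $\sum_n\sqrt n\le3.5\sqrt T$ show that periods with $\theta_t\in G_n$ contribute at most $28\lambda d\sqrt{\bar vT+1}+C\log^2T$ in total.

The event $\mathcal E\cap\{\theta_t\in\mathcal C_{t-1}\}$ fails with probability at most $2/T$. When it holds, $t\notin\mathcal T$ implies $\Delta_t\le b_{t-1}(A_t)\le v(\theta_t)$. On this event, therefore,
$$\mathbf 1\{\theta_t\notin G_n\}\Delta_t\le v(\theta_t)\mathbf 1\{b_n(A_t)>\omega v(\theta_t)\}+\max\{\Delta_t,0\}\mathbf 1\{t\in\mathcal T\}.$$
Let $u_s=\mathbb E[v(\theta^*)\mathbf 1\{b_s(\alpha(\theta^*))>\omega v(\theta^*)\}]$. This sequence is nonincreasing, and $\theta^*$ may be replaced in its definition by $\theta_t$ for any $t>s$. The first term on the right thus has total expectation at most
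$$\sum_n nu_n\le2\sum_{s=1}^{T-1}u_s\le2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\in\mathcal T}v(\theta_t)\Big]+1.$$
This proves (8).

Now work on $\mathcal E$. For $t\in\mathcal T$, let $\theta^{(t)}$ maximize $e_t(\theta)=|\mu(A_t,\theta)-p_t|$ over $\mathcal C_{t-1}$, and let $\nu_t$ be the maximum. Then $|\Delta_t|\le\nu_t$ and $\omega v(\theta_t)<2\nu_t$. Hence both $c_t$ and $V(p_t)$ are at most $3\nu_t/\omega$. By (1), for every $\theta$,
$$h^2(\mu(A_t,\theta),p_t)\ge\frac{\omega\nu_t}{96}\min\Big\{1,\frac{e_t(\theta)^2}{\nu_t^2}\Big\}.$$
Apply Lemma 1 to the periods in $\mathcal T$ with $\nu_t\ge1/T$, taking $g_{st}=e_s(\theta^{(t)})^2/\nu_s^2$. By (6) we may take $\Lambda=96L/\omega$, and by (7) sparse sets have at most $D$ elements. Thus
$$\sum_{t\in\mathcal T}c_t\le\frac3\omega\big[1+(96L/\omega+1)D\big].$$
Substitution into (8) completes the proof. ∎

**Remark.** Theorem 1 assumes more than Proposition 1: it needs Assumption 1, and (5) controls all actions within a cell. Some restriction is unavoidable. With $K$ actions and full feedback, the information ratio is bounded and the worst-case regret has order $\sqrt{T\log K}$. The gain here is in the leading term, and at short horizons the additive term can dominate.

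## 5 Specializing to Structured Bandits

In this section, $\mathcal A$ and $\Theta$ lie in the Euclidean unit ball of $\mathbb R^d$, and $\mu(a,\theta)=\phi(a^\top\theta)$. The upper bounds hold for every prior.

### 5.1 Linear Bandits

After rewards are shifted into $[0,1]$, the linear model of [6] has $\phi(u)=(1+u)/2$.

**Theorem 2.** *For the linear bandit,*
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\le\min\Big\{28d\sqrt{\bar vT}+Cd^2\log^2T,\ \ d\sqrt{2T}\Big\}.$$

The first bound improves on order $d\sqrt T$ at long horizons whenever $\bar v$ is small. For example, if the parameters are unit vectors and $\Theta\subseteq\mathcal A$, then $\bar v=0$ and regret is $O(d^2\log^2T)$, with no gap assumption.

### 5.2 Generalized Linear Bandits

Let $\phi:[-1,1]\to[0,1]$ be continuously differentiable with $\phi'>0$, and let $r=\max\phi'/\min\phi'$. Choose $\omega\in(0,1]$ so that $\phi'$ varies by at most a factor of 2 on each interval $\{u:|\phi(u)-p|\le\omega V(p)\}$. Uniform continuity guarantees such an $\omega$, depending only on $\phi$.

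**Theorem 3.** *For this generalized linear bandit,*
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\le56d\sqrt{\bar vT}+C\omega^{-2}r^2d^2\log^2(2rT).$$

The leading term contains neither the factor $r$ of [15] nor the factor $\max\phi'$ of [6, Theorem 3]. Unlike the latter result, we require a positive derivative, but we do not require identically distributed noise.

### 5.3 Logistic Bandits

Here the outcome is a binary reward and $\phi(u)=1/(1+e^{-\beta u})$, with $\beta>0$. Let $\eta$ be the largest size of a set of models in which every ordered pair of distinct elements satisfies
$$\mu(\alpha(\theta),\theta')<\mu^*(\theta')/2.\tag{9}$$
The fragility dimension of [5] uses the weaker condition $\alpha(\theta)^\top\theta'<0$, so it is at least $\eta$.

**Theorem 4.** *For the logistic bandit,*
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\le56d\sqrt{\bar vT}+C\min\{\eta,e^\beta\}\,d^2\log^2\big((2+\beta)T\big).$$
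*If $\alpha(\theta)$ is a positive multiple of $\theta$ for every $\theta$, the factor $\min\{\eta,e^\beta\}$ can be omitted.*

A margin removes $\beta$ from the remainder altogether.

**Corollary 1.** *If $|\alpha(\theta)^\top\theta|\ge\delta>0$ for all $\theta$, then $\bar v\le\min\{1/4,e^{-\beta\delta}\}$, and for every $\beta>0$,*
$$\mathrm{BayesRegret}(T;\pi^{\rm TS})\le56d\sqrt{\bar vT}+(C\delta^{-1}\log T)^{d+2}.$$

In particular, regret is at most $29d\sqrt T$ once $T$ exceeds a threshold that depends only on $d$ and $\delta$. This proves the large-horizon conclusion of [6, Theorem 4] without its conjecture and without its logarithm.

Both terms of Theorem 4 are needed. Part (a) below is a standard hypercube argument, and a related frequentist bound appears in [1]. Part (b) quantifies the construction of [5].

**Proposition 4.**

(a) *Let $d\ge2$, $v\in(0,1/4]$ and $T\ge d^2/v$. There is a logistic bandit with $\bar v=v$ on which every policy has Bayesian regret at least $(d-1)\sqrt{vT}/16$.*

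(b) *For all large $d$, there is a logistic bandit with $\eta=e^{\Omega(d)}$, $\beta=8\log\eta$, $\alpha(\theta)^\top\theta=1/2$ for all $\theta$, and $\bar v\le\eta^{-4}$, on which every policy has Bayesian regret at least $\eta/16$ at $T=\eta/8$.*

Thus the leading term is optimal up to a constant, and the power of $\eta$ cannot be lowered. Part (b) also shows that the bound $O(d\delta^{-1}\sqrt{T\log(\beta T)})$, stated in [9] for general action sets with positive margin, cannot hold in that generality.

## 6 Conclusion

In locally linear problems, Thompson sampling has leading regret $O(d\sqrt{\bar vT})$ under every prior. The rate, the curvature of the link and the fragility of the action set affect only an additive term. We do not know the optimal powers of $d$ and $\log T$ in that term.

## A Proof of Proposition 2

We may assume $P_0(G)>0$. Put
$$w(\theta)=\big(2v(\theta)+1/T\big)\mathbf 1\{\theta\in G\},\qquad W_t=\mathbb E_tw(\theta^*),\qquad\bar w=W_0.$$
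Let $\mathbb Q$ have density $w(\theta^*)/\bar w$ with respect to the original law. This changes the prior of $\theta^*$, but the agent still samples from $P_t$.

The posterior under $\mathbb Q$ is $Q_t(\theta)=w(\theta)P_t(\theta)/W_t$. For nonnegative $\mathcal H_t$-measurable $U$, we have $\mathbb E[W_tU]=\bar w\,\mathbb E^{\mathbb Q}U$. Histories with $W_t=0$ contribute nothing below.

For $\theta\in G$, let $\bar\mu_t(\theta)$ and $\tilde\mu_t(\theta)$ be the averages of $\mu(\alpha(\theta),\cdot)$ under $P_t$ and $Q_t$. Flatness gives
$$V(\tilde\mu_t(\theta))\le(1+\omega)v(\theta)\le w(\theta).\tag{A1}$$
Write $\mathbb E_t[\mathbf 1\{\theta_{t+1}\in G\}\Delta_{t+1}]=I_t+J_t$, where
$$I_t=\sum_{\theta\in G}P_t(\theta)[\mu^*(\theta)-\tilde\mu_t(\theta)],\qquad J_t=\sum_{\theta\in G}P_t(\theta)[\tilde\mu_t(\theta)-\bar\mu_t(\theta)].$$

**The terms $I_t$.** Put $y=x/w$ on $G$. Let $X_t$ be the mean of $yy^\top$ under $Q_t$, and let $m_t,\Sigma_t$ be the mean and covariance of $z$ under $Q_t$. Define
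$$F_t=\inf_{S\succ0}\tfrac12\big[\operatorname{tr}(S^{-1}X_t)+\operatorname{tr}(S\Sigma_t)\big]=\inf_{S\succ0}\sqrt{\operatorname{tr}(S^{-1}X_t)\operatorname{tr}(S\Sigma_t)}.$$
The two expressions agree by rescaling $S$. This is the variational form of matrix fidelity [3]. Covariance potentials for general priors also appear in [10].

Taking $S=(\Sigma_t+\varepsilon I)^{-1}$ and letting $\varepsilon\downarrow0$ gives
$$F_t^2\le d\operatorname{tr}(X_t\Sigma_t).\tag{A2}$$
With $\theta,\theta'$ drawn independently from $Q_t$, (4) and Cauchy–Schwarz give
$$I_t\le\lambda W_t\,\mathbb E_{\theta,\theta'}\big|y(\theta)^\top(z(\theta)-z(\theta'))\big|\le\sqrt2\lambda W_tF_t.\tag{A3}$$

Next, under $\mathbb Q$, condition on $\mathcal H_t$ and on $\theta_{t+1}=\theta\in G$. The law of $\theta^*$ is still $Q_t$. With $x=x(\theta)$,
$$\operatorname{Cov}(x^\top m_{t+1},R_{t+1})=\operatorname{Cov}\big(x^\top z(\theta^*),\mu(\alpha(\theta),\theta^*)\big)\ge x^\top\Sigma_tx.$$
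The equality is the tower property. For the inequality, write the covariance as half the expected product of differences between two independent copies, and use (4).

By (A1), $R_{t+1}$ has conditional variance at most $w(\theta)$. For any $S\succ0$, Cauchy–Schwarz now yields
$$\mathbb E_t^{\mathbb Q}\big[\|m_{t+1}-m_t\|_S^2\,\big|\,\theta_{t+1}=\theta\big]\ge\frac{(x^\top\Sigma_tx)^2}{w(\theta)\,x^\top S^{-1}x}=w(\theta)\frac{(y^\top\Sigma_ty)^2}{y^\top S^{-1}y},$$
where $\|u\|_S^2=u^\top Su$ and $0/0=0$. Average over $\theta\sim P_t$, use $wP_t=W_tQ_t$, and apply Cauchy–Schwarz again:
$$\mathbb E_t^{\mathbb Q}\|m_{t+1}-m_t\|_S^2\ge W_t\frac{[\operatorname{tr}(X_t\Sigma_t)]^2}{\operatorname{tr}(S^{-1}X_t)}.$$
Since $X_t$ is a $\mathbb Q$-martingale, the law of total covariance and (A2) imply
$$\mathbb E_t^{\mathbb Q}F_{t+1}\le\tfrac12\big[\operatorname{tr}(S^{-1}X_t)+\operatorname{tr}(S\Sigma_t)\big]-\frac{W_tF_t^4}{2d^2\operatorname{tr}(S^{-1}X_t)}.$$
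If $F_t>0$, take a minimizing sequence of matrices $S$, scaled so that the two traces are equal. Both traces tend to $F_t$, and hence
$$\mathbb E_t^{\mathbb Q}F_{t+1}\le F_t-\frac{W_tF_t^3}{2d^2}.\tag{A4}$$
If $F_t=0$, the same inequality follows by taking the infimum directly.

Let $f_t=\mathbb E^{\mathbb Q}F_t$. We have $\mathbb E^{\mathbb Q}W_t^{-1/2}=\mathbb E[W_t^{1/2}]/\bar w\le\bar w^{-1/2}$. Hölder's inequality therefore gives
$$f_t^3\le\mathbb E^{\mathbb Q}[W_tF_t^3]\,\big(\mathbb E^{\mathbb Q}W_t^{-1/2}\big)^2\le\mathbb E^{\mathbb Q}[W_tF_t^3]/\bar w.$$
So $0\le f_{t+1}\le f_t-\kappa f_t^3$, with $\kappa=\bar w/(2d^2)$. Reading $0^{-2}=\infty$, this forces $f_0^{-2}\ge\kappa$ and $f_{t+1}^{-2}\ge f_t^{-2}+2\kappa$. Thus $f_t\le d/\sqrt{\bar w(t+1/2)}$, and (A3) gives
$$\mathbb E\sum_{t<n}I_t\le\sqrt2\lambda\bar w\sum_{t<n}f_t\le\lambda d\sqrt{8n\bar w}.\tag{A5}$$

**The terms $J_t$.** Let $k_t=\sum_{\theta\in G}P_t(\theta)h^2(\bar\mu_t(\theta),\tilde\mu_t(\theta))$. By (1), (A1) and Cauchy–Schwarz,
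$$J_t\le\sqrt{8W_tk_t}+2k_t.$$
We bound the sum with a square-root potential, in the spirit of [11]. The ratio $W_{t+1}/W_t$ is the conditional likelihood ratio of $(\theta_{t+1},Y_{t+1})$ between $\mathbb Q$ and the original law. The sample $\theta_{t+1}$ has the same conditional law under both, so (3) gives
$$\mathbb E_t\sqrt{W_{t+1}}\le(1-k_t)\sqrt{W_t}.\tag{A6}$$
Telescoping gives $\mathbb E\sum_{t<n}k_t\sqrt{W_t}\le\sqrt{\bar w}$. Also, $\mathbb E\sum_{t<n}\sqrt{W_t}\le n\sqrt{\bar w}$. By Cauchy–Schwarz,
$$\mathbb E\sum_{t<n}\sqrt{8W_tk_t}\le\sqrt{8n\bar w}.$$

Finally, put $U_t=T\sqrt{W_t}\le T$. By (A6) and concavity,
$$\mathbb E_t\log(1+U_{t+1})\le\log(1+U_t)-k_t\frac{U_t}{1+U_t}.$$
Hence $\mathbb E\sum_{t<n}k_t\mathbf 1\{U_t\ge1\}\le2\log(1+T)$. When $U_t<1$, we have $k_t\le P_t(G)\le TW_t\le1/T$. It follows that
$$\mathbb E\sum_{t<n}J_t\le\sqrt{8n\bar w}+C\log T.$$
Adding (A5) and using $\bar w\le2(\bar v+1/T)$ proves the proposition. ∎

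## B Proof of Proposition 3

This is the standard likelihood argument with upper brackets. Choose $\theta^k\in\Theta_k$ and set
$$u_k(a)=\big(\mu(a,\theta^k)+\epsilon,\ 1-\mu(a,\theta^k)+\epsilon\big),\qquad\mathcal L_t(k)=\prod_{s\le t}u_{k,1}(A_s)^{R_s}u_{k,2}(A_s)^{1-R_s}.$$
By (5), $u_k(a)$ dominates $(\mu(a,\theta),1-\mu(a,\theta))$ coordinatewise for all $\theta\in\Theta_k$. Let $\mathcal C_t$ be the union of the cells $\Theta_k$ such that
$$\max_j\mathcal L_s(j)\le2KTe^{2\epsilon T}\mathcal L_s(k)\qquad\text{for all }s\le t.$$

Condition on $\theta^*$, and let $\psi$ index its cell. Put $\pi_s=(p_s,1-p_s)$ and $\rho_{k,s}=\|\sqrt{u_k(A_s)}-\sqrt{\pi_s}\|^2$. Let $\xi$ be the $s$-th factor of $\mathcal L_t(k)/\mathcal L_t(\psi)$. Given the past and $A_s$, the weighted arithmetic–geometric mean inequality and $u_\psi(A_s)\ge\pi_s$ imply
$$\mathbb E\xi\le\sum_iu_{k,i}(A_s)=1+2\epsilon,\qquad\mathbb E\sqrt\xi\le\sum_i\sqrt{\pi_{s,i}u_{k,i}(A_s)}=1+\epsilon-\rho_{k,s}/2.$$
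Consequently,
$$e^{-2\epsilon t}\frac{\mathcal L_t(k)}{\mathcal L_t(\psi)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_t(k)}{\mathcal L_t(\psi)}}\exp\Big(\frac12\sum_{s\le t}\rho_{k,s}-\epsilon t\Big)$$
are nonnegative supermartingales starting at 1. Let $\mathcal E$ be the event that all $2K$ of them stay at most $2KT$. By Ville's inequality, its probability is at least $1-1/T$.

On $\mathcal E$, the first family shows that $\theta^*\in\mathcal C_T$. The second shows that every cell in $\mathcal C_t$ satisfies $\sum_{s\le t}\rho_{k,s}\le3\log(2KT)+4\epsilon T$. For $\theta\in\Theta_k$, domination and the triangle inequality give $h^2(\mu(A_s,\theta),p_s)\le\rho_{k,s}+2\epsilon$. Summing proves (6). ∎

## C Proof of Theorems 2 and 3

We use the usual determinant argument.

**Lemma 2.** *Let $r\ge1$. Suppose that $x_j,z_j\in\mathbb R^d$, for $j\le m$, satisfy $\|x_j\|\le b$, $\|z_j\|\le2$, $|x_j^\top z_j|\ge1/r$ and $\sum_{i<j}(x_i^\top z_j)^2\le1$. Then $m\le Cr^2d\log(2+rb)$.*

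**Proof.** Let $S_j=I/4+\sum_{i<j}x_ix_i^\top$. Then $z_j^\top S_jz_j\le2$, so $x_j^\top S_j^{-1}x_j\ge1/(2r^2)$. Comparing determinants gives
$$\big(1+1/(2r^2)\big)^m\le(1+4mb^2/d)^d.$$
For $s=m/(r^2d)$, this implies $s\le3\log(1+4sr^2b^2)$. Hence $s\le C\log(2+rb)$. ∎

Take $z(\theta)=\theta$. Let $x(\theta)$ be $\alpha(\theta)$ times the minimum of $\phi'$ on $\{u:|\phi(u)-\mu^*(\theta)|\le\omega v(\theta)\}$. The mean value theorem gives Assumption 1 with $\lambda=2$. For the linear link we may take $\lambda=\omega=r=1$.

Let $s_0=\min\phi'$, so that $s_0\le1/2$ and $\max\phi'\le r/2$. The unit ball can be covered by $(1+2/\varepsilon)^d$ balls of radius $\varepsilon$. Thus (5) holds with $\epsilon=1/T$ and $K\le(1+2rT)^d$.

Given a sequence satisfying (7), apply Lemma 2 with $x_j=s_0a_j/e_j(\theta^j)$, $z_j=\theta^j-\theta^0$ and $b=T$. This gives $D\le Cr^2d\log(2rT)$. Theorem 1 now yields Theorem 3 and the first bound of Theorem 2.

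For the second bound, note that the proof of (A5) uses only (4) on $G$ and $V(\tilde\mu_t)\le w$. For the linear link, these hold with $G=\Theta$ and $w\equiv1/4$. Then $J_t=0$, and (A5) gives $d\sqrt{2T}$. ∎

## D Proof of Theorem 4

Since $\phi'=\beta V(\phi)$, Assumption 1 holds with $\omega=1/3$, $\lambda=2$, $z(\theta)=\theta$ and $x(\theta)=\frac23\beta v(\theta)\alpha(\theta)$.

Partition $\Theta$ into $K\le(1+4\beta T)^d$ cells of diameter at most $1/(\beta T)$, and take $\epsilon=1/T$. With $\ell=\log((2+\beta)T)$, we have $L\le Cd\ell$. It remains to bound the sum in (8). Except in the martingale argument of Step 4, we work on $\mathcal E$.

**Step 1: total variance of the uncertain periods.** For each $t\in\mathcal T$, some $\theta^{(t)}\in\mathcal C_{t-1}$ satisfies
$$8\beta|A_t^\top(\theta^{(t)}-\theta^*)|\ge1.$$
Otherwise the log-odds of $A_t$ over $\mathcal C_{t-1}$ would lie in an interval of length $1/4$. Since $\log V$ is 1-Lipschitz in the log-odds, this would give $b_{t-1}(A_t)\le\frac14e^{1/4}v(\theta_t)<v(\theta_t)/3$, contradicting $t\in\mathcal T$.

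The same Lipschitz property shows that changing the log-odds of $p$ by $\xi$ moves the mean by at least $V(p)(1-e^{-|\xi|})\ge V(p)\min\{1,|\xi|\}/2$. By (1), the resulting $h^2$ is at least $V(p)\min\{1,\xi^2\}/128$.

Apply Lemma 1 with $\nu_t=V(p_t)$ and $g_{st}=[8\beta A_s^\top(\theta^{(t)}-\theta^*)]^2$. By (6) we may take $\Lambda=2^{13}L$. By Lemma 2, sparse sets have at most $Cd\ell$ elements. Therefore
$$\sum_{t\in\mathcal T}V(p_t)\le Cd^2\ell^2.\tag{A7}$$

**Step 2: three kinds of periods.** Fix $M\ge8$. Call $t\in\mathcal T$ *optimistic* if $p_t<q_t/M$, and *pessimistic* if $1-p_t<(1-q_t)/4$.

Consider a period of neither kind. If $p_t\le q_t$, then $c_t\le2q_t(1-p_t)\le2MV(p_t)$. If $p_t>q_t$, then $c_t=V(q_t)\le4V(p_t)$. By (A7), these periods cost at most $CMd^2\ell^2$.

A pessimistic period has $c_t\le1-q_t$, and an optimistic one has $c_t\le2q_t$. Group them by the dyadic interval $(\gamma,2\gamma]$ containing $1-q_t$ or $q_t$, respectively. Values at most $1/T$ cost $O(1)$ in total, so only $O(\log T)$ levels remain.

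**Step 3: pessimistic periods.** If $s<t$ are pessimistic periods of level $\gamma$, then
$$1-\mu(A_s,\theta_t)\ge1-q_t>\gamma,\qquad1-p_s<\gamma/2.$$
By (2), $h^2(\mu(A_s,\theta_t),p_s)\ge\gamma/24$. Applying (6) to the last such sample $\theta_t\in\mathcal C_{t-1}$ shows that the level contains at most $1+24L/\gamma$ periods. All pessimistic periods together cost at most $CL\log T$.

**Step 4: optimistic periods.** We treat three choices of $M$.

*The choice $M=8e^\beta$.* There are no optimistic periods, since $p_t\ge1/(1+e^\beta)$. This proves the bound with factor $e^\beta$.

*The choice $M=8$, when each $\alpha(\theta)$ is a positive multiple of $\theta$.* Within level $\gamma$ we have $p_s<\gamma/4$. Let $g_{st}=\mathbf 1\{\mu(A_s,\theta_t)\ge q_t/2\}$. If $g_{st}=1$, then (2) gives $h^2(\mu(A_s,\theta_t),p_s)\ge\gamma/48$.

The samples in a sparse set have pairwise negative inner products, so there are at most $d+1$ of them. Lemma 1, with $\nu_t=\gamma$ and $\Lambda=48L$, bounds the cost of the level by $CdL$. This proves the last assertion of the theorem.

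*The choice $M=32\eta$.* Fix a level $\gamma$, condition on $\theta^*$, and define
$$O=\{\theta:\mu^*(\theta)\in(\gamma,2\gamma],\ \mu(\alpha(\theta),\theta^*)<\gamma/(16\eta)\},\qquad N_t=\sum_{s\le t}\mathbf 1\{\theta_s\in O\}.$$
The level costs at most $4\gamma N_T$. We may assume $P_0(O)>0$.

As in [5], join two distinct models when (9) holds in both directions. This graph has clique number $\eta$. By the Motzkin–Straus theorem [12], two independent draws from any one distribution are adjacent with probability at most $1-1/\eta$. By symmetry, (9) fails in a specified direction with probability at least $1/(2\eta)$. Hence, for independent $\theta,\theta'\sim P_t(\cdot\mid O)$,
$$\mathbb E_{\theta,\theta'}\,\mu(\alpha(\theta),\theta')\ge\frac\gamma{4\eta}.\tag{A8}$$

We combine this with a square-root likelihood argument of the kind used in [17]. Let $\rho_t(\theta)$ be the likelihood ratio of the first $t$ rewards under $\theta$ against $\theta^*$, and put $Z_t=\sum_{\theta\in O}P_0(\theta)\rho_t(\theta)$.

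Given the past and $\theta_{t+1}\in O$, the ratio $Z_{t+1}/Z_t$ is a likelihood ratio between two laws of $(\theta_{t+1},R_{t+1})$. Their mean rewards are at least $\gamma/(4\eta)$, by (A8), and at most $\gamma/(16\eta)$, by the definition of $O$. By (2) and (3), the conditional mean of $\sqrt{Z_{t+1}/Z_t}$ is at most $1-\kappa$, where $\kappa=\gamma/(32\eta)$. Given $\theta_{t+1}\notin O$, it is at most 1.

Thus $e^{\kappa N_t}\sqrt{Z_t}$ is a supermartingale starting at most at 1. Except with probability $1/T$, we have $Z_t\le T^2e^{-2\kappa N_t}$ for all $t$.

The log-likelihood of a reward is 1-Lipschitz in the log-odds. So $\rho_t\ge1/e$ on the cell of $\theta^*$ for all $t\le T$. That cell has prior mass at least $1/(KT)$, except with probability $1/T$ over $\theta^*$. Outside these two exceptional events,
$$P_t(O)=\frac{Z_t}{\sum_\theta P_0(\theta)\rho_t(\theta)}\le eKT^3e^{-2\kappa N_t}.$$
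This is at most $1/T$ once $N_t\ge n_0:=\log(eKT^4)/(2\kappa)$. The expected number of periods with $\theta_t\in O$ and $P_{t-1}(O)\le1/T$ is at most 1. Averaging also over $\theta^*$, we obtain $\mathbb EN_T\le n_0+4$.

The expected cost of the level is therefore at most $C\eta L$. Summing over levels and adding Steps 2 and 3 proves the bound with factor $\eta$. ∎

## E Proof of Corollary 1

The bound on $\bar v$ follows from $V(\phi(u))\le e^{-\beta|u|}$.

Suppose first that $\beta\le4\delta^{-1}\log T$. Since $\log\phi$ is $\beta$-Lipschitz, (9) implies $\|\alpha(\theta)-\alpha(\theta')\|>(\log2)/\beta$. A volume comparison gives $\eta\le(1+3\beta)^d$, and Theorem 4 yields the claim.

Otherwise, $\zeta=e^{-\beta\delta/2}\le T^{-2}$. Call $\theta$ *positive* if $\alpha(\theta)^\top\theta\ge\delta$. If $\theta_t$ is not positive, then $\Delta_t\le\zeta$. The expected sum of $\Delta_t$ over the other periods is at most the expected number of zero rewards in them.

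Divide $\mathcal A$ into $J\le(1+8/\delta)^d$ groups of diameter at most $\delta/2$. Call a positive model *refuted* once a zero reward has been observed in the group of its optimal action. Under that model, each action in the group gives zero with probability at most $\zeta$.

So $\theta^*$ is positive and refuted before period $t$ with probability at most $T\zeta$, and the same holds for $\theta_t$. A zero reward obtained with an unrefuted positive sample is the first in its group. Regret is therefore at most $T\zeta+T^2\zeta+J\le J+2$. ∎

## F Proof of Proposition 4

**(a)** Choose $\beta\ge1$ and $u\in[0,1/4]$ with $V(\phi(u))=v$. Put $n=d-1$ and $\gamma=n/(4\beta\sqrt{vT})$, so that $\gamma\le\beta\gamma\le1/4$. For $s,\sigma\in\{-1,1\}^n$, take
$$a_s=\frac1{\sqrt2}\Big(1,\frac s{\sqrt n}\Big),\qquad\theta^\sigma=\sqrt2\Big(u-\gamma,\frac{\gamma\sigma}{\sqrt n}\Big),$$
with a uniform prior on $\sigma$. These vectors lie in the unit ball. If $s$ and $\sigma$ differ in $j$ coordinates, then $a_s^\top\theta^\sigma=u-2\gamma j/n$. Thus $\bar v=v$, and the variance is in $[v/2,2v]$ throughout this range of log-odds.

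Flipping one coordinate of $\sigma$ changes the log-odds of each action by $1/(2\sqrt{vT})$. The corresponding Kullback–Leibler divergence is at most $1/(4T)$ per period. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation distance $1/2$.

In each period, each coordinate of the action is therefore wrong with probability at least $1/4$. A wrong coordinate costs at least $\frac14\sqrt{v/T}$. Summing over coordinates and periods gives $n\sqrt{vT}/16$.

**(b)** Random sign vectors and Hoeffding's inequality give $N=e^{\Omega(d)}$ unit vectors $u_i\in\mathbb R^{d-1}$ with $|u_i^\top u_j|\le1/6$ for $i\ne j$. Take $N$ divisible by 8, $\beta=8\log N$, and
$$a_i=\tfrac12(1,\sqrt3\,u_i),\qquad\theta^i=\tfrac12(-1,\sqrt3\,u_i),$$
with a uniform prior. Then $a_i^\top\theta^i=1/2$ and $a_j^\top\theta^i\le-1/8$ for $j\ne i$. Optimal means are at least $1-N^{-4}$, and all other means are at most $1/N$. Hence $\eta=N$ and $\bar v\le N^{-4}$.

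Let $T=N/8$, and condition on the policy's internal randomness. The actions it would play along the all-zero history include the optimal one with probability at most $1/8$. If they do not, the all-zero history occurs with probability at least $7/8$. The expected total reward is thus at most $T/4$, and regret is at least $T(1-N^{-4})-T/4\ge N/16$. ∎
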